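# Learnability at even odds can express every Σ²₁ statement

Claude

*Autonomous unpublished manuscript*

**Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff found an instance of 'estimating the maximum' that is learnable exactly when the continuum is smaller than ℵ_ω. Here we determine how far such equivalences can go when accuracy and confidence are fixed. We keep their model, with deterministic learners and all finitely supported distributions. For every Σ²₁ sentence, we construct a Borel family of subsets of [0, 1] that can be learned with error below 1/2 and success probability at least 1/2 if and only if the sentence is true. The continuum hypothesis itself is such a sentence. Up to provable equivalence, no other sentences can be obtained. The odds are also optimal: if ZFC is consistent and a success probability above 1/2 is required, then the learnability of a Borel family is never provably equivalent to the continuum hypothesis. The main idea is to hide a consistency test in a rare event.**

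Learnability asserts that a certain function exists, and the standard axioms of mathematics (ZFC) do not always decide whether it does [1]. This raises a question of scope. Which mathematical statements are equivalent to the learnability of an explicit family of sets?

There is a reason to expect very few. The learner may choose its own sample size, and additional samples can substitute for set-theoretic information. In the problem of ref. [1], a few more samples erase the difference between a continuum of size $\aleph_1$ and one of size $\aleph_2$. We show that this always happens when the learner must succeed more often than not. At even odds, in contrast, learnability expresses everything that its logical form permits.

## Undecidable learning problems

In the problem of estimating the maximum (EMX), we are given a family $\mathcal F$ of subsets of a domain $X$ and independent samples from an unknown distribution $P$. We seek a member of $\mathcal F$ whose measure is close to $\mathrm{Opt}_P=\max_{h\in\mathcal F}P(h)$. All distributions are finitely supported, so the maximum exists.

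**Definition 1 (learnability [1]).** *The family $\mathcal F$ is $(\epsilon,\delta)$-learnable if there are $m\in\mathbb N$ and a function $G:X^m\to\mathcal F$ such that every finitely supported $P$ satisfies*
$$\Pr_{S\sim P^m}\big[P(G(S))\le \mathrm{Opt}_P-\epsilon\big]\le\delta .$$
*If this is required only for $P\in\mathcal P$, we speak of learnability with respect to $\mathcal P$.*

We say that an output $h$ *succeeds* if $P(h)>\mathrm{Opt}_P-\epsilon$.

The finite subsets of $[0,1]$ are learnable if and only if $2^{\aleph_0}<\aleph_\omega$ (refs. [1,2]). Hart [3] related this to a theorem of Kuratowski [4]. The continuum hypothesis (CH) is equivalent to the existence of a compression scheme of size two for this family [2], but not to its learnability.

Later work carried this independence to class ratios [5], bandits [6] and proper multiclass learning [7]. Ben-David, Mansouri and Mehrotra [8] obtained independence for positive-only learning through the Erdős–Rado theorem. Pestov [9] tied the consistency of nearest-neighbour rules in non-separable spaces to real-valued measurable cardinals. Each of these results concerns a particular statement about the sizes of sets. In another direction, Caro [10] and Sterkenburg [11] encoded arithmetical statements in the learnability of computable classes.

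## Universality of learnability

A sentence is $\Sigma^2_1$ if it has the form 'there is a set of reals $Y$ such that $\psi(Y)$', where $\psi$ quantifies only over integers and reals. A family is *Borel* if it consists of the sections of a Borel subset of $\Theta\times[0,1]$, where $\Theta$ is a Borel set of reals. In statements about provability, Borel sets are given by fixed computable codes. Whether a given point lies in a given set of the family therefore does not depend on the model of set theory.

**Theorem 1.** *For every $\Sigma^2_1$ sentence $\varphi$ there is a Borel family $\mathcal F_\varphi$ of subsets of $[0,1]$ for which ZFC proves that $\mathcal F_\varphi$ is $(1/2,1/2)$-learnable if and only if $\varphi$ holds.*

Conversely, the learnability of a Borel family is a $\Sigma^2_1$ sentence, because a learner is coded by a set of reals and a finitely supported distribution by one real. Theorem 1 thus identifies exactly which sentences occur. They include:

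- CH, and also $2^{\aleph_0}\le\aleph_{17}$ and $2^{\aleph_0}\le\aleph_{\omega+1}$;
- the existence of a P-point ultrafilter, or of an outer automorphism of the Calkin algebra;
- every sentence of second-order arithmetic.

One sentence of the last kind is 'every real is constructible'. It gives a learning problem that remains undecidable even under the generalized continuum hypothesis.

The failure probability in Theorem 1 cannot be lowered. Write $\mathcal F|_Y=\{h\cap Y:h\in\mathcal F\}$.

**Theorem 2.** *Let $0<\epsilon<1$ and $0<\delta<1/2$ be rational. If $|X|<\aleph_\omega$, then a family $\mathcal F$ of subsets of $X$ is $(\epsilon,\delta)$-learnable if and only if its restrictions to finite sets are $(\epsilon,\delta)$-learnable with a common sample size. Consequently, if ZFC is consistent, there is no Borel family whose $(\epsilon,\delta)$-learnability is provably equivalent to CH.*

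This covers the parameters $(1/3,1/3)$ of ref. [1]. Universality returns for these parameters if we may also choose the class of distributions.

**Theorem 3.** *For every $\Sigma^2_1$ sentence $\varphi$ there are a Borel family $\mathcal F$ and a Borel class $\mathcal P$ of finitely supported distributions for which ZFC proves that $\mathcal F$ is $(1/3,1/3)$-learnable with respect to $\mathcal P$ if and only if $\varphi$ holds. When $\varphi$ holds, one sample suffices.*

The proof of Theorem 1 has the following outline. We write $\varphi$ as the solvability of an infinite system of constraints. A hard distribution is spread evenly over $N$ cells, and the sets that the learner can find cover half of them. Success then depends on covering one more point of tiny mass, the *referee*.

A blind guess covers the referee with probability $1/2-c/N$, for a constant $c>0$. To close the gap, the learner must answer one of two rare questions about the constraint system. A learner that has a solution benefits from seeing a single question, which happens with probability of order $1/N$. If there is no solution, it must see both, which happens with probability $O(m^2/N^2)$. No fixed sample size $m$ makes up this difference.

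Most of the work concerns the other distributions, which may omit the questions. We arrange that any such omission creates an imbalance between cells, and that the learner profits from it enough to compensate.

## Constraints and consistency tests

**Definition 2 (constraint system).** *A constraint system consists of an infinite set $V$ of variables, a set $A$ of values and a relation $R\subseteq V^k\times A^k$, with $k\ge1$. A solution is a function $u:V\to A$ such that $R(v_1,\dots,v_k,u(v_1),\dots,u(v_k))$ holds for all $v_1,\dots,v_k$. A local solution is a function from a finite subset of $V$ to $A$ that satisfies this condition on its domain.*

For example, let $u(x)$ range over codes for sequences of reals. Require, for all reals $x,y$, that $x$ occurs in $u(y)$ or $y$ occurs in $u(x)$. By a theorem of Sierpiński [12], this system has a solution exactly when CH holds. The general case is the usual Skolem normal form.

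**Lemma 1.** *Every $\Sigma^2_1$ sentence is provably equivalent to the solvability of a constraint system with $V=A=\{0,1\}^{\mathbb N}$ and $R$ arithmetical.*

**Proof.** Put $\psi(Y)$ in prenex form, treat integers as special reals, and replace existential quantifiers by Skolem functions. The sentence now asserts that finitely many functions, including the indicator of $Y$, satisfy a universal statement. Merge them into one function $u$ by computable pairing. Finally, replace each term $u(t)$, innermost first, by $u(v)$, where $v$ is a new universally quantified variable, and add the hypothesis $v=t$. ∎

**Definition 3 (test).** *A test is a triple $(E,E',B)$, where $E\subsetneq E'$ are finite subsets of $V$ and $B$ is a finite set of functions from $E$ to $A$. A local solution $\sigma$ passes the test if*

- *its domain is $E$ and $\sigma\notin B$, or*
- *its domain is $E'$ and $\sigma|_E\in B$.*

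If $u$ is a solution, then exactly one of $u|_E$ and $u|_{E'}$ passes. The next lemma is a strong converse. Comparing assignments on nested sets is an idea from two-prover proof systems [13]. Decoding from bounded lists appears, for finite systems, in the combinatorial gap theorem of Barto and Kozik [14].

**Lemma 2.** *Suppose that the system has no solution. Let $r\in\mathbb N$, and assign to each finite $E\subseteq V$ a list $L(E)$ of at most $r$ local solutions, with arbitrary domains. Then there is a test $(E,E',B)$ that no member of $L(E)\cup L(E')$ passes.*

**Proof.** Pad the lists with the empty function, and write $L(E')=\{\sigma_1(E'),\dots,\sigma_r(E')\}$. Take an ultrafilter on the finite subsets of $V$ that contains $\{E':v\in E'\}$ for every $v$. 'Almost all' refers to this ultrafilter.

Say that $t\in[r]$ *settles* $v$ if $\sigma_t(E')(v)$ is defined and takes one fixed value for almost all $E'$. If some $t$ settled every variable, these values would form a solution, since each constraint involves finitely many variables. Hence each $t$ fails to settle some variable $v_t$.

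For each $t$, at most one set is the domain of $\sigma_t(E')$ for almost all $E'$. Choose a finite $E\supseteq\{v_1,\dots,v_r\}$ different from all these sets. Let $B$ consist of the members of $L(E)$ with domain $E$. Almost all $E'$ satisfy three conditions:

1. $E'$ strictly contains $E$ and the domain of every member of $L(E)$.
2. No $\sigma_t(E')$ has domain $E$.
3. No $\sigma_t(E')$ extends a member of $B$.

The third holds because $B$ is finite and $t$ does not settle $v_t\in E$. Fix such an $E'$. Members of $L(E)$ fail the test by condition 1 and the choice of $B$. Members of $L(E')$ fail by conditions 2 and 3. ∎

## From constraints to learning

Here we turn an arbitrary constraint system into a family that is $(1/2,1/2)$-learnable exactly when the system has a solution.

**The domain.** A *level* is an even integer $N\ge2000$. An *ordinary point* is a tuple $(N,i,E,j,t)$. It consists of a level $N$, an *index* $i\in[N]$, a finite *question* $E\subseteq V$ and a *tag* $(j,t)\in\mathbb N^2$. The *cell* $C_{N,i}$ contains all ordinary points of level $N$ and index $i$.

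Let $H_0$ and $H_1$ be the sets of ordinary points with even and odd index. A *cut* $(U_0,U_1)$ is obtained from $(H_0,H_1)$ by exchanging two cells of one level. If their indices have the same parity, nothing changes and the cut is *trivial*. The sets $U_0,U_1$ are the *sides* of the cut. Every side contains exactly half of the cells of every level.

A *referee* is a tuple
$$z=(N,a_0,i_0,s_0,t_0,E,E',B),$$
where $N$ is a level, $a_0\in\{0,1\}$, $i_0\in[N]$, $s_0\in\{0,1\}^{12}$, $t_0\in\mathbb N$, and $(E,E',B)$ is a test. Let $Z$ be the set of referees. The domain $X$ consists of the ordinary points and the referees.

**The family.** There are three kinds of sets in $\mathcal F$.

*Targets.* For a referee $z$ as above and a finite partial function $\tau$ from $\mathbb N$ to $\mathbb N$, let
$$T(z,\tau)=\{z\}\cup\{(N,i,E_i,j,\tau(j)): i\in[N],\ j\in\operatorname{dom}\tau\},$$
where $E_1=E_2=E$, $E_3=E_4=E'$ and $E_i=\varnothing$ for $i>4$.

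*Bids.* A bid is described by:

- a cut $(U_0,U_1)$ and a bit $a$;
- a *key* $(i,s)\in\mathbb N\times\{0,1\}^{12}$;
- at most eight local solutions, its *answers*;
- at most eight points of $X$, its *extras*.

The referee $z$ *forbids* the key if $i\equiv i_0\pmod N$ and $s=s_0$. It *accepts* the bid if some answer passes its test, or if $a=a_0$ and the key is not forbidden. As a set, the bid consists of $U_a$, the extras and all accepting referees.

*Fallback sets.* For $a\in\{0,1\}$ and $l\in[1000]$, take $H_a\cup Z$ and remove all cells of index $2l-1$ or $2l$.

**Without a solution there is no learner.**

**Lemma 3.** *If the system has no solution, then $\mathcal F$ is not $(1/2,1/2)$-learnable.*

**Proof.** Let $G:X^m\to\mathcal F$, and fix a description of each output. Choose a level $N>2^{15}m^2$ and a large integer $M\ge16N$. Put $\gamma=16/M$. For a referee $z$ of level $N$ and $\tau:[M]\to[M]$, let $P_{z,\tau}$ give mass $\gamma$ to $z$ and spread the rest uniformly over the other points of $T(z,\tau)$. Its optimum is 1, so success means measure greater than $1/2$.

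We first choose the test. A sample that avoids $z$ is determined by $E$, $E'$ and a *pattern* in $\Omega=([N]\times[M]^2)^m$, which lists its indices and tags. If the pattern avoids indices 3 and 4, the sample does not depend on $E'$. If it avoids indices 1 and 2, the sample does not depend on $E$.

For finite $D\subseteq V$, let $L(D)$ collect the answers of $G$ on patterns of the first kind with $E=D$, and on patterns of the second kind with $E'=D$. Then $|L(D)|\le16|\Omega|$. Take the test given by Lemma 2. On a sample avoiding $z$, an answer of $G$ can now pass only if the sample has an index in $\{1,2\}$ and an index in $\{3,4\}$. This has probability at most $4m^2/N^2$.

Next choose $\tau,a_0,i_0,s_0$ and $t_0\in[M]$ uniformly and independently. We bound the average success probability. The sample contains $z$ with probability at most $16m/M$. Condition on its avoiding $z$. It is then independent of $(a_0,i_0,s_0,t_0)$, and it reveals at most $m$ values of $\tau$.

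A fallback set has measure $(1-\gamma)(1/2-1/N)+\gamma\le1/2$, so it fails.

A target uses at most one tag $(j,t)$ for each $j$. Given the sample, its expected measure is at most $\gamma+(m+1)/M$. By Markov's inequality, it succeeds with probability at most $2(m+17)/M$.

A bid that omits $z$ has measure at most $(1-\gamma)/2+8/M=1/2$, so it fails. The referee is among the extras with probability at most $8/M$, because $t_0$ is uniform. It accepts through the bit and the key with probability exactly $\frac12(1-2^{-12}/N)$.

The average success probability is therefore at most
$$\frac12-\frac{2^{-13}}N+\frac{4m^2}{N^2}+\frac{18m+42}{M}.$$
For large $M$ this is less than $1/2$, so $G$ violates Definition 1 on some $P_{z,\tau}$. ∎

**With a solution there is a learner.** Let $u$ be a solution. The *bit* of a point is 1 if it lies in $H_1$, and 0 otherwise. Referees are given index 0.

Each side differs from $H_0$ or $H_1$ in at most two cells, and distinct cells are disjoint. The sides, the fallback sets and $Z$ thus form a class of finite VC dimension. Call a sample *accurate* if it estimates the measure of every set in this class to within $0.001$. By uniform convergence [15], there is $n\ge200$ such that, for every $P$, a sample of size $n$ is accurate with probability at least $1-2^{-310}$.

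The learner $G$ proceeds as follows. Every draw uses a fresh sample, and ties are broken by a fixed rule.

1. Draw a *screening sample* of size $n$. If $Z$ has empirical measure at least $0.009$, output the fallback set of largest empirical measure and stop.
2. If some side has empirical measure at least $0.509$, use its cut. Otherwise use the *random cut*. To form it, draw $x$, and use the bits of two more samples to name $l\in[4]$. If $x\in C_{N,i}$, exchange $C_{N,i}$ and $C_{N,l}$. If $x\in Z$, take the trivial cut.
3. Draw three samples, and choose the side containing the first ordinary one. If there is none, choose side 0.
4. Form the key from the sum of the indices of two samples and the bits of twelve further samples.
5. Draw eight samples and take them as the extras. For each question $E$ among them, give the answer $u|_E$. Output the resulting bid.

This is a deterministic function of $n+28$ samples.

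**Lemma 4.** *For every finitely supported $P$, the learner $G$ succeeds with probability at least $1/2$.*

**Proof.** Let $\zeta=P(Z)$. Every set of measure greater than $1/2$ succeeds.

Suppose that the screening sample is accurate and $G$ stops in step 1. Then $\zeta\ge0.008$, so some $H_a\cup Z$ has measure at least $0.504$. One of the 1000 disjoint removals costs at most $0.001$. The output thus has measure at least $0.503-0.002$, and it succeeds.

*Unbalanced distributions.* Suppose that $\zeta\ge0.01$ or that some side has measure at least $0.51$. Given an accurate screening sample, $G$ either stops and succeeds, or uses a cut with a side of measure at least $0.508$. Step 3 selects that side with probability at least $0.508$, which suffices.

From now on we may therefore assume
$$\zeta<0.01,\qquad 0.48<P(U)<0.51\quad\text{for every side }U. \tag{1}$$
In particular, each value of a sample's bit has probability between $0.48$ and $0.52$.

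*An idealized learner.* Let $G^\circ$ act like $G$, except that it never stops in step 1, and in step 3 it draws until it sees an ordinary point.

The probability that $G$ stops on an inaccurate sample is at most $\zeta/1000$. For $\zeta>2^{-300}$, this follows from the choice of $n$. For smaller $\zeta$, the probability of stopping at all is at most
$$2^n\zeta^{0.009n}\le\zeta\,2^{300-1.7n}\le\zeta/1000.$$
Step 3 finds no ordinary point with probability $\zeta^3$. Hence
$$\Pr[G\text{ succeeds}]\ge\Pr[G^\circ\text{ succeeds}]-\zeta/100. \tag{2}$$

*The optimum is a bid or a fallback set.* Any cell can be exchanged with a cell of the same level and opposite parity whose measure is at most $0.001$. By (1), every cell therefore has measure less than $0.031$. A bid or fallback set lies in the union of some $H_a$, the set $Z$ and nine cells, so $\mathrm{Opt}_P<0.8$. Every bid has measure greater than $0.48$. Thus $G^\circ$ always succeeds, and (2) settles this case.

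*The optimum is a target.* Let $T=T(z,\tau)$ be optimal, with $z=(N,a_0,i_0,s_0,t_0,E,E',B)$. Put
$$\gamma=P(\{z\}),\qquad \eta=1-P(T),\qquad \lambda=\gamma+\eta,\qquad p_i=P(T\cap C_{N,i}).$$
Then $\sum_ip_i=1-\lambda$ and $\gamma\le\zeta\le\lambda$.

Let $I=\{1,2\}$ if $u|_E$ passes the test, and $I=\{3,4\}$ if $u|_{E'}$ passes. Put $q=\sum_{i\in I}p_i$. Let $\beta$ be the probability that $z$ forbids the key.

Define the *imbalance* $W$ of a cut by
$$P(U_{a_0})=\frac{1-\zeta}2+W,\qquad P(U_{1-a_0})=\frac{1-\zeta}2-W.$$
Since $\zeta\le\gamma+\eta$, a bid $h$ satisfies
$$P(h)-\Big(\mathrm{Opt}_P-\frac12\Big)\ \ge\ \pm W+\gamma\Big(\mathbf 1_{z\in h}-\frac12\Big)+\frac\eta2, \tag{3}$$
with the plus sign for side $a_0$.

Say that the bid has a *bonus* if one of its last four extras lies in the side it did not choose. A bonus makes (3) strict. For either side, its probability is at least $1-0.52^4>0.9$.

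We claim that, conditional on any cut,
$$\Pr[G^\circ\text{ succeeds}]\ \ge\ \frac12+\frac{|W|+\lambda}{10}-\max\Big\{0,\ \beta-\frac q{25}\Big\}. \tag{4}$$
If $|W|<(\eta-\gamma)/2$, then (3) shows that every bid with this cut succeeds. Otherwise $\lambda\le2\gamma+2|W|$, and there are three cases.

(a) $|W|>\gamma/2$. By (3), the heavier side always succeeds. It is chosen with probability at least $1/2+|W|$. Since $|W|+\lambda\le7|W|$, inequality (4) follows.

(b) $W=-\gamma/2$. By (3), either side succeeds if there is a bonus and the key is not forbidden. The success probability is at least $0.9-\beta$. Since $|W|+\lambda\le3.5\gamma<0.035$ and $q\le1$, inequality (4) follows.

(c) $-\gamma/2<W\le\gamma/2$. Side $a_0$ succeeds whenever the key is not forbidden. The other side succeeds if $z\in h$ and there is a bonus.

We have $z\in h$ whenever one of the first four extras equals $z$, or is a point of $T$ with index in $I$. The probability $\alpha$ of this event satisfies $\alpha\ge q$ and $\alpha\ge1-(1-\gamma)^4\ge3.9\gamma$. Each side is chosen with probability at least $1/2-\gamma\ge0.49$. The side, the key and the two groups of extras use independent samples. The success probability is thus at least
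$$\frac12-\gamma-\beta+0.44\,\alpha\ \ge\ \frac12+0.56\,\gamma+\frac q{25}-\beta.$$
Since $|W|+\lambda\le3.5\gamma$, this proves (4).

*Paying for the forbidden key.* It remains to bound $\beta$. The Cauchy–Schwarz inequality, with indices taken modulo $N$, gives
$$\beta\le0.52^{12}\Big(\sum_ip_i\,p_{i_0-i}+2\lambda\Big)\le\frac1{1000}\Big(\sum_ip_i^2+2\lambda\Big). \tag{5}$$

Let $w$ be the expectation of $|W|$ for the cut used by $G^\circ$, and let $w'$ be its expectation for the random cut. By (1), $w'<0.015$. Given an accurate screening sample, $G^\circ$ uses either the random cut or a cut with $|W|\ge0.008>w'/2$. Hence $w'\le3w$.

For each $i\in[N]$, let $l(i)\in I$ have parity opposite to $i$. Let $W_i$ be the imbalance after exchanging $C_{N,i}$ and $C_{N,l(i)}$, and let $W_0$ be that of the trivial cut. Then
$$|W_i-W_0|=|P(C_{N,i})-P(C_{N,l(i)})|.$$
Since $P(C_{N,l(i)})\le q+\eta$, we get
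$$p_i\le q+\eta+|W_i|+|W_0|.$$
In the random cut, each value of $l$ has probability greater than $1/5$, independently of $x$. Therefore $\sum_ip_i|W_i|\le5w'$ and $|W_0|\le\frac52w'$. Multiplying the last display by $p_i$ and summing yields
$$\sum_ip_i^2\le q+\lambda+24w.$$

By (5), the maximum in (4) is at most $(3\lambda+24w)/1000$. Averaging (4) over the cut gives
$$\Pr[G^\circ\text{ succeeds}]\ge\frac12+\frac{w+\lambda}{10}-\frac{3\lambda+24w}{1000}\ge\frac12+\frac\lambda{20}.$$
Since $\zeta\le\lambda$, inequality (2) completes the proof. ∎

**Proof of Theorem 1.** Apply the construction to the system of Lemma 1. The points and the descriptions of sets form standard Borel spaces. Membership is Borel, since it involves only finitely many comparisons of integers and reals. Transfer the family along an explicit Borel bijection from $X$ to $[0,1]$, and apply Lemmas 3 and 4. ∎

**Proof of Theorem 3.** We simplify the construction. Levels are now multiples of 6, the entry $a_0$ ranges over $\{0,1,2\}$, and $s_0$ is dropped.

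The family consists of the targets and of sets $h(a,i,\sigma)$, where $a\in\{0,1,2\}$, $i\in\mathbb N$ and $\sigma$ is a local solution. The ordinary points of $h(a,i,\sigma)$ are those whose index is not divisible by 3. It contains a referee when $\sigma$ passes its test, or when $a\ne a_0$ and $i\not\equiv i_0\pmod N$.

Let $\mathcal P$ consist of the distributions $P_{z,\tau}$ from the proof of Lemma 3, with $M$ divisible by 3. For each of them, $h(a,i,\sigma)$ has measure greater than $2/3$ exactly when it contains $z$.

Suppose that $u$ is a solution. On the single sample $(N,i,E,j,t)$, output $h(j\bmod3,\ i,\ u|_E)$. On a referee, output any set containing it. Given an ordinary sample, $i$ and $j\bmod3$ are uniform and independent. Two indices produce a passing answer, and at least $N-3$ other indices differ from $i_0$. The success probability is at least
$$\frac2N+\frac{N-3}N\cdot\frac23=\frac23.$$

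If there is no solution, choose the test and randomize the other parameters as in Lemma 3. The bounds on seeing $z$, on outputting a successful target and on passing the test are unchanged. A learner with $m$ samples has average success probability at most
$$\frac23\Big(1-\frac1N\Big)+\frac{4m^2}{N^2}+\frac{18m+42}M,$$
which is less than $2/3$ for suitable $N$ and $M$. ∎

## Better than even odds

Boosting the confidence of a learner usually costs a little accuracy. For families of sets, a learner that beats even odds always has some accuracy to spare.

**Lemma 5.** *Let $0<\epsilon<1$, $0<\delta<1/2$ and $m\in\mathbb N$. There is $\rho\in(0,\epsilon)$ such that for every $\delta'>0$ there is $m'$ with the following property. Every family of sets that is $(\epsilon,\delta)$-learnable with $m$ samples is $(\epsilon-\rho,\delta')$-learnable with $m'$ samples.*

**Proof.** Put $e=\min\{\epsilon,1-\epsilon\}$. Choose $0<\theta\le e/4$ so small that
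$$\kappa:=(1-\theta)^m(1/2-\theta)>\delta.$$
The Berry–Esseen theorem provides $k$ with the following property. For every random variable in $[-2,2]$ with variance at least $e^2/2$, the average of $k$ independent copies exceeds the mean by at least $1/k$ with probability at least $1/2-\theta$. Put $\rho=\theta/(2k)$.

Fix an $(\epsilon,\delta)$-learner $G$ with $m$ samples, a distribution $P$ and an optimal set $h^*$. For $h\in\mathcal F$, let $f_h=\mathbf 1_{h^*}-\mathbf 1_h-\epsilon$. Note that $|f_h|\ge e$ everywhere. Let $\widehat P$ be the empirical distribution of $k$ samples from $P$, and put $Q=(1-\theta)P+\theta\widehat P$. Then
$$\mathbb E_Qf_h=\mathbb E_Pf_h+\theta\big(\mathbb E_{\widehat P}f_h-\mathbb E_Pf_h\big).$$

Suppose that $\mathbb E_Pf_h\ge-2\rho$. We claim that $\mathbb E_Qf_h\ge0$ with probability at least $1/2-\theta$. If $\mathbb E_Pf_h>e/2$, this holds surely, because $f_h$ ranges in an interval of length 2. Otherwise $|\mathbb E_Pf_h|\le e/2$. The variance of $f_h$ is then at least $3e^2/4$, and the choice of $k$ proves the claim.

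When $\mathbb E_Qf_h\ge0$, the output $h$ fails for $Q$. Moreover, $Q^m\ge(1-\theta)^mP^m$ pointwise. Averaging the guarantee of $G$ over $Q$ gives
$$\delta\ge\kappa\cdot\Pr_{S\sim P^m}\big[\mathbb E_Pf_{G(S)}\ge-2\rho\big].$$
So $P(G(S))>\mathrm{Opt}_P-\epsilon+2\rho$ with probability at least $1-\delta/\kappa>0$.

Run $G$ on enough independent samples to obtain such an output with probability at least $1-\delta'/2$. On a further sample, estimate the measures of all the outputs to within $\rho/2$, with probability at least $1-\delta'/2$. Return the output with the largest estimate. All sample sizes depend only on $\epsilon,\delta,m,\delta'$. ∎

We combine this lemma with the upper bound of refs. [1,2]: if $|X|<\aleph_\omega$, then the finite subsets of $X$ are $(\epsilon',\delta')$-learnable for all $\epsilon',\delta'>0$. Ref. [8] also uses the underlying compression scheme to reduce a learning problem to finite ones.

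**Proof of Theorem 2.** A learner for $\mathcal F$ gives one for $\mathcal F|_Y$ by intersecting its output with $Y$. Conversely, suppose that all finite restrictions are $(\epsilon,\delta)$-learnable with $m$ samples. By Lemma 5, they are $(\epsilon-\rho,\delta/3)$-learnable with a common sample size $m'$.

First learn a finite set $Y$ with $P(Y)>1-\rho/2$, with failure probability at most $\delta/3$. Then draw a fixed number of fresh samples, enough that at least $m'$ fall in such a $Y$ except with probability $\delta/3$. Run the learner for $\mathcal F|_Y$ on the first $m'$ of these, and extend its output to some $h\in\mathcal F$. With probability at least $1-\delta$,
$$\mathrm{Opt}_P-P(h)\le P(Y)(\epsilon-\rho)+P(X\setminus Y)<\epsilon.$$

For the last assertion, take a model of CH and its extension by $\aleph_2$ Cohen reals. Both satisfy $2^{\aleph_0}<\aleph_\omega$. The statement that a given finite set system is isomorphic to a restriction of a given Borel family is $\Sigma^1_2$. By Shoenfield's theorem [16], such statements have the same truth value in both models. So does the learnability of a given finite set system with a given sample size. The two models therefore agree on the $(\epsilon,\delta)$-learnability of the family, and they disagree on CH. ∎

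## No dimension on countable domains

Following ref. [1], say that a dimension $D$ has *finite character* if each statement $D(\mathcal F)\ge d$ is expressed by a first-order formula whose quantifiers range over $X$ and $\mathcal F$. The obstruction to such dimensions in ref. [1] concerns $(1/3,1/3)$-learning, and uses an uncountable domain and two models of set theory. At even odds there is an obstruction on the integers.

**Corollary.** *There is no dimension of finite character whose finiteness characterizes $(1/2,1/2)$-learnability, even among countable families of subsets of $\mathbb N$.*

**Proof.** Code countable families by their incidence matrices in $\{0,1\}^{\mathbb N\times\mathbb N}$. For a dimension of finite character, the matrices of finite dimension form a Borel set.

Given a tree $\mathcal T$ of finite sequences of integers, take $V=\mathbb N$ and let $A$ be the set of all finite sequences. Require that $u(n)$ is a node of $\mathcal T$ of length $n$, and that $u(n')$ extends $u(n)$ when $n\le n'$. Solutions correspond to infinite branches.

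Our construction gives a countable family on a countable domain that does not depend on $\mathcal T$. Enumerate all potential descriptions of sets, replacing those that are invalid for $\mathcal T$ by a fixed fallback set. The resulting matrix depends continuously on $\mathcal T$. By Lemmas 3 and 4, the family is learnable exactly when $\mathcal T$ has an infinite branch. The set of such trees is not Borel [17]. ∎

## Conclusion

The statement $2^{\aleph_0}<\aleph_\omega$ is one of many that can be equivalent to learnability. For Borel families at accuracy and confidence $1/2$, the possibilities are exactly the $\Sigma^2_1$ sentences. A learner may need a solution to an arbitrary infinite constraint system, however many samples it takes.

The construction leaves no slack in the parameters, and Theorem 2 shows that this is unavoidable. Over all finitely supported distributions, no success probability above $1/2$ allows CH to be expressed. The same proof excludes learnability for all $\epsilon$ and $\delta$ at once. We have not classified the other pairs $(\epsilon,\delta)$ with $\delta\ge1/2$. Our lower bound also uses the determinism in Definition 1, which bounds the lists in Lemma 2, so it does not cover learners with internal randomness.
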